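# Online Continual Adaptation with the Fewest Labels: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors and for every VC class, how many labels are needed to keep a classifier accurate on a drifting stream. The joint distribution may move by $\Delta$ in total variation per round and by $V$ over $T$ rounds, and the error must stay below $\epsilon$. Passive sampling needs $\tilde\Theta(\Delta T/\epsilon^2)$ labels. With active queries, a nontrivial class has one of three label complexities: $V/\epsilon$, $\Delta T/\epsilon$ or $\Delta T/\epsilon^2$. The first holds exactly when the Littlestone dimension is finite. The other two are separated by a new parameter, the *spider number*. Queries therefore help under gradual drift for many classes where they cannot help on i.i.d. data. For halfspaces with a fixed margin in any dimension, $\tilde O(\sqrt\Delta\,T)$ labels match the error rate of full supervision, and with high probability no label is requested while the marginal stays fixed. One self-training algorithm attains all three rates, also under Massart noise.

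## 1 Introduction

A recognition system trained on daytime images loses accuracy as the light fades. It sees every new image for free, but it pays for each annotation. How many annotations must it buy, and does it gain by choosing them?

Zhou et al. (2021) formalized this situation as Online Active Continual Adaptation (OACA). They combined self-training with margin-based queries and bounded the dynamic regret. They did not bound the number of queries, and named an explicit trade-off as their remaining theoretical problem. Moroshko and Crammer (2014) met the same difficulty. The explicit bounds of Yang (2011) and Hanneke et al. (2015) keep either the target or the marginal fixed, and they give savings only when the disagreement coefficient is small.

On i.i.d. data, queries help in the worst case exactly when the *star number* is finite (Hanneke and Yang, 2015). This excludes margin halfspaces, and even singletons. One might expect the same limitation under drift. We show that gradual drift is governed by different parameters:

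| Class | Example | Active labels | Passive labels |
|---|---|---|---|
| finite threshold dimension | singletons, margin halfspaces | $V/\epsilon$ | $\Delta T/\epsilon^2$ |
| infinite threshold dimension, finite spider number | thresholds | $\Delta T/\epsilon$ | $\Delta T/\epsilon^2$ |
| infinite spider number | intervals, halfplanes | $\Delta T/\epsilon^2$ | $\Delta T/\epsilon^2$ |

The reason is that a target moving in small steps can travel far only along a threshold-like chain of hypotheses. If there is no long chain, labels barely change on probability mass that stays in place, and only new mass must be annotated. If there are few independent chains, the learner can watch them all. If there are many, it must search everywhere.

**Our contributions**

1. We characterize the label complexity of continual adaptation for every VC class, with the marginal and the target both drifting (Theorem 3). We derive the optimal trade-off between labels and average error (Corollary 1).
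2. We give one algorithm that attains every rate without knowing $V$.
3. For margin halfspaces, we obtain a dimension-free label bound that depends on the horizon only logarithmically (Theorem 4). Under a speed limit on the drift, we recover the regret rate of Zhou et al. with an explicit number of labels and without their path-length assumption (Corollary 2).

Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 Preliminaries

### 2.1 Hypotheses and Disagreement

A hypothesis is a map $h:\mathcal X\to\{-1,0,1\}$. The value $0$ means "inside the margin" and counts as an error, as in partial concept classes (Alon et al., 2021). Ordinary classifiers never take this value.

For a class $\mathcal H$, let $d$ be the VC dimension of $\{h^{-1}(y):h\in\mathcal H,\ y=\pm1\}$. We assume $1\le d<\infty$ and the usual measurability conditions. The class is *nontrivial* if there are $h,g\in\mathcal H$ with $hg=1$ at some point and $hg=-1$ at another. Among ordinary classes, only $\{h\}$ and $\{h,-h\}$ are trivial.

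We write $D(h,g)=\{x:h(x)g(x)\ne1\}$. This set contains the zeros of both hypotheses, and $D(h,g)\subseteq D(h,h')\cup D(h',g)$ for every $h'$.

### 2.2 Stars, Thresholds and Spiders

**Definition 1 (Spider).** An *$(s,k)$-spider* in $\mathcal H$ consists of

- distinct points $x_{i,u}$, for $1\le i\le s$ and $1\le u\le k$;
- a center $h^\circ\in\mathcal H$ that is nonzero on these points;
- hypotheses $h_{i,u}\in\mathcal H$ equal to $-h^\circ$ on $x_{i,1},\dots,x_{i,u}$ and to $h^\circ$ on all the other points.

The *spider number* is the supremum of the $k$ for which a $(k,k)$-spider exists.

A spider has $s$ legs of length $k$, and any one leg can be flipped point by point. The supremum of $s$ over $(s,1)$-spiders is the star number. We call the supremum of $k$ over $(1,k)$-spiders the *threshold dimension*, which agrees with the usual definition up to a constant factor. For ordinary classes it is finite exactly when the Littlestone dimension is finite (Shelah and Hodges; see Alon et al., 2019).

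The spider number is at most each of these two parameters, and it can be finite when both are infinite. For example, on $\mathbb R\sqcup\mathbb N$, take the classifiers that are a threshold on $\mathbb R$ and a singleton on $\mathbb N$. Every leg of length 3 contains a real point, and thresholds have star number 2, so there is no $(3,3)$-spider. Intervals have infinite spider number. So do halfplanes, as one sees by placing the points on a circle.

## 3 The Label Complexity Problem

### 3.1 Problem Formulation

An adversary fixes distributions $P_1,\dots,P_T$ on $\mathcal X\times\{-1,1\}$. In round $t$:

1. An example $(x_t,y_t)\sim P_t$ is drawn independently, and the learner sees $x_t$.
2. The learner outputs a classifier $\hat h_t$.
3. The learner may query $y_t$. It cannot do so later.

Let $\mu_t$ be the marginal of $P_t$ and $\psi_t(x)=\mathbb E_{P_t}[y\mid x]$. Let $\mathrm{exc}_t(h)$ be the error of $h$ under $P_t$ minus the Bayes error. A stream is *admissible* if it satisfies the assumptions below.

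**Definition 2 (Label Complexity).** An *$\epsilon$-tracker* is a learner that, on every admissible stream, has $\max_t\mathrm{exc}_t(\hat h_t)\le\epsilon$ with probability at least $0.9$. The *cost* of a learner is the supremum of its expected number of queries over admissible streams. The *label complexity* $\Lambda$ is the infimum of the costs of $\epsilon$-trackers.

A learner is *passive* if it chooses its query times in advance, possibly at random. It may still use all the unlabeled instances.

### 3.2 Assumptions

**Assumption 1 (Continual Shift).** We have $d_{\rm TV}(P_t,P_{t+1})\le\Delta$ for all $t$ and $\sum_t d_{\rm TV}(P_t,P_{t+1})\le V$, where $1\le V\le\Delta T$.

The total budget comes from Zhou et al., and the speed limit is the classical one (Bartlett, 1992; Long, 1999). We write $V_X=\sum_t d_{\rm TV}(\mu_t,\mu_{t+1})\le V$ for the actual variation of the marginal.

**Assumption 2 (Separation).** Fix $c\in(0,1]$ and let $e_t(h)=\mathbb E_{\mu_t}\max\{0,c-h\psi_t\}$. For each $t$, some $h_t^*\in\mathcal H$ has $e_t(h_t^*)\le\alpha$. The learner starts with a model $h_0\in\mathcal H$ such that $e_1(h_0)\le\alpha$.

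The *separable case* is $c=1$, $\alpha=0$. Taking $c<1$ allows Massart noise, and taking $\alpha>0$ allows a small amount of arbitrary noise.

The notation $\tilde O$ and $\tilde\Theta$ hides fixed powers of $\ln T$ and constants depending on $\mathcal H$ and $c$.

## 4 The Committee Self-Training Algorithm

The inputs are $\epsilon\in(0,1)$, $\Delta$, and a parameter $\lambda\ge1$ of logarithmic size. Set

$$\eta=\epsilon/\lambda^3,\qquad \beta=\lambda^{-3},\qquad m=\lceil\lambda^4/\eta\rceil,\qquad b=\eta m,\qquad n=\lfloor\eta/\Delta\rfloor .$$

Time is divided into blocks of $n$ rounds. For $j\ge1$, let $a(j)$ be $j$ with the lowest 1 in its binary expansion cleared. Define tolerances

$$r_0=\lambda^2\eta,\qquad \theta_j=r_{a(j)}+\lambda^2\eta,\qquad r_j=\theta_j+\lambda^2\eta .$$

For a sample $S$, let $S(A)$ denote the fraction of its points that lie in $A$.

**Algorithm 1 (Committee Self-Training).** Start with the committee $\mathcal C_0=\{h_0\}$. In block $j$, let $S_j$ be the first $m$ instances and $S_j'$ the next $m$.

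1. **Pseudolabel.** Throughout the block, predict with any member of $\mathcal C_{j-1}$, reading $0$ as $+1$.
2. **Self-adaptation.** Form $\mathcal N_j$ by taking one hypothesis for each pattern of $\mathcal H$ on $S_j$. The candidates are
$$\mathcal W_j=\{g\in\mathcal N_j:\ S_j(D(h,g))\le\lambda\eta\text{ for some }h\in\mathcal C_{j-1}\}.$$
If this set is empty, keep the current classifier and never query again.
3. **Active query.** Give weight 1 to each pair in $\mathcal W_j^2$, and set $E_0=u_0=0$. As the instances $x_1,\dots,x_m$ of $S_j'$ arrive:
   - Let $p_i$ be the fraction of the total weight on pairs $(h,g)$ with $x_i\in D(h,g)$.
   - If $p_i>2^{-u_{i-1}}$, query $y_i$ and set $E_i=E_{i-1}-\theta_j$.
   - Otherwise, multiply the weights of those pairs by $1+\beta$ and set $E_i=E_{i-1}+p_i-\theta_j$.
   - Set the level $u_i=\lfloor\max_{0\le i'\le i}E_{i'}/(4b)\rfloor$.
4. **Update.** Let $Z(g)=\sum_{i\text{ queried}}y_ig(x_i)$, and set
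$$\mathcal C_j=\{g\in\mathcal W_j:\ Z(g)\ge\max_{\mathcal W_j}Z-\lambda b\}.$$

**Intuitive description.** Self-adaptation keeps every model that nearly reproduces the pseudolabels of a current teacher. The quantity $E_i$ measures by how much the unresolved disagreement exceeds its tolerance. Nothing is queried while it is small, and the query threshold falls geometrically as it grows.

The tolerance of block $j$ is inherited from block $a(j)$. Errors therefore add up over logarithmically many stages, and each part of the drift is paid for logarithmically many times.

## 5 Theoretical Analysis

### 5.1 General Classes

Let $C_0$ be a sufficiently large constant depending only on $c$. Our upper bounds assume

$$\lambda\ge C_0d\ln T,\qquad \Delta\le\frac{\epsilon^2}{4\lambda^{10}},\qquad \alpha\le\frac{\epsilon}{\lambda^3}.\tag{1}$$

Accuracy needs no further condition on the class.

**Lemma 1 (Pseudolabel Errors).** Under (1), Algorithm 1 has $\max_t\mathrm{exc}_t(\hat h_t)\le\epsilon$ with probability at least $1-T^{-2}$. So does the passive variant that queries all of every $S_j'$.

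Next, the query rule exploits any part of the distribution on which the candidates already agree. The algorithm does not have to identify that part.

**Lemma 2 (Queries in a Block).** Assume (1), and condition on the history before $S_j'$. Suppose a measure $\nu$ satisfies

- $\nu\le\mu_t$ for every $t$ in block $j$;
- $\nu(\mathcal X)\ge1-\rho$;
- $\nu(D(h,g))\le\theta_j$ for all $h,g\in\mathcal W_j$.

Then the expected number of queries in block $j$ is at most $\lambda^3m\rho+T^{-3}$.

Two combinatorial lemmas supply such measures. For a finite measure $\nu$ and $\sigma>0$, a *$\sigma$-path* is a sequence $g_0,\dots,g_s\in\mathcal H$, with $s\ge1$, such that $\nu(D(g_{i-1},g_i))\le\sigma$ for all $i$. Its *displacement* is $\nu(D(g_0,g_s))$. We call $\mathcal H$ *$K$-rigid* if, for all $\nu$ and $\sigma$, every $\sigma$-path has displacement at most $K\sigma$, whatever its length.

**Lemma 3 (Rigidity).** A class with no $(1,k)$-spider is $((4k)^k+2)$-rigid.

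**Lemma 4 (Localization).** Suppose $\mathcal H$ has no $(k,k)$-spider. There is a constant $C_k$, depending only on $k$, with the following property. Let $h^\circ\in\mathcal H$ satisfy $\nu(h^\circ=0)\le\sigma$. Consider a family of $\sigma$-paths, each with at most $z$ steps and with $\nu(D(g_0,h^\circ))\le r$. For every $\omega\ge C_k\sigma$, there is a set $U$ with

$$\nu(U)\le C_k\,(z\sigma+r^2/\omega)$$

such that every path in the family satisfies $\nu(D(g_0,g_s)\setminus U)\le\omega$.

**Theorem 1 (Upper Bounds).** Under (1), the expected number of queries of Algorithm 1 is at most

1. $2\lambda^{11}V_X/\epsilon+2/T$, if $\mathcal H$ is $K$-rigid and $\lambda\ge4K$;
2. $O_k(\lambda^{15}\Delta T/\epsilon)$, if $\mathcal H$ has no $(k,k)$-spider and $\lambda\ge4C_k$;
3. $8\lambda^{10}\Delta T/\epsilon^2$ for every class. This bound also holds for the passive variant.

**The necessity of queries.** Each bound is tight up to logarithms.

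**Theorem 2 (Lower Bounds).** Let $\mathcal H$ be nontrivial and $\Delta\le\epsilon\le1/128$. The following hold with absolute constants, already in the separable case.

(a) Every $\epsilon$-tracker has cost $\Omega(V/\epsilon)$. The cost is $\Omega(\Delta T/\epsilon)$ if the threshold dimension is infinite. It is $\Omega(\Delta T/\epsilon^2)$ if the spider number is infinite or the tracker is passive.

(b) If $V=\Delta T$, the same bounds hold for every learner whose expected average error is at most $\epsilon$ on all admissible streams.

A learner that queries everything is passive and has cost $T$. So $\Delta=O(\epsilon^2)$ is necessary even with full labels, and the speed condition in (1) loses only logarithms.

Combining Lemmas 1 and 3 with Theorems 1 and 2 gives the main result.

**Theorem 3 (Trichotomy).** Let $\mathcal H$ be nontrivial, and let $\lambda=C\ln T$ for a sufficiently large $C=C(\mathcal H,c)$. If (1) holds and $\epsilon\le1/128$, then

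$$\Lambda=\begin{cases}\tilde\Theta(V/\epsilon)&\text{if the threshold dimension is finite,}\\ \tilde\Theta(\Delta T/\epsilon)&\text{if it is infinite and the spider number is finite,}\\ \tilde\Theta(\Delta T/\epsilon^2)&\text{if the spider number is infinite.}\end{cases}$$

In all three cases, the best passive tracker has cost $\tilde\Theta(\Delta T/\epsilon^2)$.

**Corollary 1 (Labels versus Error).** Let $\mathcal H$ be nontrivial, $\alpha=0$ and $V=\Delta T\le B\le T$, with $\Delta$ below an absolute constant. Among learners of cost at most $B$, the minimax expected average excess error is

$$\tilde\Theta\big(\sqrt{V/T}+V/B\big)\ \text{ if the spider number is finite},\qquad \tilde\Theta\big(\sqrt{V/B}\big)\ \text{ otherwise.}$$

For passive learners it is always $\tilde\Theta(\sqrt{V/B})$.

So, up to logarithms, the full-label error rate needs either $\sqrt{VT}$ labels or $T$ labels, and the spider number decides which.

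### 5.2 Margin Halfspaces

Let $x$ and $v$ range over the unit ball of a Euclidean space. The class $\mathcal H_\gamma$ consists of the hypotheses $h_v$ equal to $\mathrm{sign}\langle v,x\rangle$ when $|\langle v,x\rangle|\ge\gamma$, and to $0$ otherwise.

**Theorem 4.** For $\gamma\in(0,1]$ there is $\lambda=2^{O(1/\gamma^2)}\ln^2T$ such that the following holds in every dimension. Suppose Assumption 1 holds, $P_t(y\langle v_t,x\rangle<\gamma)\le\alpha$ for some vectors $v_t$ in the unit ball, and $v_1$ is given. Suppose also that $\Delta\le\epsilon^2/(4\lambda^{10})$ and $\alpha\le\epsilon/(4\lambda^3)$.

Then Algorithm 1, run after a random projection, has error at most $2\epsilon$ in all rounds with probability at least $1-2T^{-2}$. Its expected number of queries is at most $2\lambda^{11}V_X/\epsilon+3/T$.

The hinge-loss assumption of Zhou et al. gives a margin condition of this form by Markov's inequality. Nothing is assumed about $\sum_t\|v_t-v_{t+1}\|$.

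We can also train a student on these pseudolabels. Let $f(w;x,y)$ be bounded, and convex and Lipschitz in $w$ on a compact convex Euclidean set, uniformly in $(x,y)$. Put $l_t(w)=\mathbb E_{P_t}f(w;x,y)$.

**Corollary 2 (Dynamic Regret).** Under Assumption 1 and the margin condition of Theorem 4, with $v_1$ given, suppose $\Delta\le(V/T)^{2/3}/(4\lambda^{10})$. Then $O(\lambda^{11}V^{2/3}T^{1/3})$ expected queries suffice for

$$\mathbb E\sum_t l_t(w_t)-\sum_t\min_w l_t(w)=O\big(V^{1/3}T^{2/3}+\lambda^3\alpha T\big).$$

**Remark.** Zhou et al. show that queries are necessary by flipping all labels in one round while the marginal stays fixed. Theorem 4 shows that the jump is essential to that example. With a margin, a fixed marginal and gradual drift, our learner makes no query with probability at least $1-3/T$.

## 6 Conclusions and Limitations

The threshold dimension and the spider number determine the label complexity of continual adaptation. The first decides whether a learner can pay only for the drift that occurs. The second decides whether choosing the labels helps at all.

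**Limitations.** The results are statistical, and we report no experiments. Algorithm 1 runs in polynomial time for a fixed class whose sample patterns can be listed in polynomial time, but the exponent grows with $d$. It needs an upper bound on $\Delta$, and we have not optimized the logarithmic factors. The dependence on the margin in Theorem 4 must be at least $e^{\Omega(1/\gamma)}$ (Appendix C). We leave the gap to $2^{O(1/\gamma^2)}$ open.

## A Related Work

**Domain adaptation.** Kumar et al. (2020) and Wang et al. (2022) analyze self-training under Wasserstein shifts, without new labels. Total variation drift can create mass in unseen regions, so it can force queries. Our protocol and the use of a teacher and a student come from Zhou et al. (2021).

**Learning under drift.** With all labels, the optimal separable error is of order $\sqrt{d\Delta}$ (Helmbold and Long, 1994; Long, 1999). Ma et al. (2026) treat Massart noise and give efficient algorithms for margin halfspaces, also with all labels.

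**Online active learning.** Cesa-Bianchi et al. (2006) and Moroshko and Crammer (2014) express the number of queries through the margins that their algorithms encounter. Yang (2011) studies a fixed target with drifting marginals. The closest work is Hanneke et al. (2015), where the marginal is fixed and the target drifts. They obtain $\tilde O(\sqrt{d\Delta}\,T)$ queries for halfspaces under the uniform distribution, and general upper bounds through the disagreement coefficient.

**Borrowed techniques.** Our query rule combines query by committee (Freund et al., 1997) with the exponential costs of online admission control (Awerbuch et al., 1993). The indexing $a(j)$ is Fenwick's (1994). Extracting a threshold pattern from repeated splits is an idea from stability theory (see Malliaris and Shelah, 2014). Our lower bounds build on the star construction of Hanneke and Yang (2015).

## B Missing Proofs

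Constants in $O(\cdot)$ depend only on $c$, and $C_0$ is chosen large compared with them. Complete the last block with copies of $P_T$, and let $J$ be the number of blocks. The subscript $(j)$ denotes the first round of block $j$, with $(0)=(1)$.

From (1) and $\Delta T\ge1$ we get

$$2m\le n\le T,\qquad m\le2\lambda^4/\eta,\qquad J\le4\Delta T/\eta,\qquad Jm\le T .$$

If $j$ has $q$ ones in binary, then $r_j=(1+2q)\lambda^2\eta\le\epsilon/2$. By Sauer's lemma, $|\mathcal N_j|\le(m+1)^{2d}\le e^{\lambda/2}$.

### B.1 Pseudolabel Errors

We use four elementary inequalities:

$$\begin{aligned}|e_s(h)-e_t(h)|&\le2d_{\rm TV}(P_s,P_t),& c\,\mu_t(D(h,g))&\le e_t(h)+e_t(g),\\ e_t(g)&\le e_t(h)+2\mu_t(D(h,g)),& \mathrm{exc}_t(g)&\le\mu_t(D(h,g))+e_t(h)/c.\end{aligned}\tag{2}$$

For the first, write $e_t(h)=\sup_A\mathbb E_{P_t}[(c-yh(x))1_A(x)]$ and note that the integrand lies in $[c-1,c+1]$. The second holds because $h\psi_t\le0$ or $g\psi_t\le0$ on $D(h,g)$. The third holds pointwise. For the fourth, $g$ is Bayes optimal wherever $g\psi_t>0$.

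**Proof of Lemma 1.**

*Step 1: frequencies.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Let $S$ be an i.i.d. sample of size $m$ from $\mu$, and fix a family of sets of VC dimension $d'$. With probability at least $1-\zeta$, every $A$ in the family satisfies

$$|\mu(A)-S(A)|=O\Big(\sqrt{\min\{\mu(A),S(A)\}\,\Gamma/m}+\Gamma/m\Big),\qquad \Gamma=d'\ln(2m+1)+\ln(8/\zeta).$$

The sets $D(h,g)$ have VC dimension $O(d)$. With $\zeta=T^{-4}$ we have $\Gamma\le\lambda$, and $\epsilon\lambda/m\le\eta^2$.

Every marginal in block $j$ is within $\eta$ of $\mu_{(j)}$. Couple $S\in\{S_j,S_j'\}$ coordinatewise with an i.i.d. sample from $\mu_{(j)}$. The two differ in at most $2b$ places, except with probability $e^{-b/3}$. So, except with probability $O(T^{-4})$, all sets $A=D(h,g)$ satisfy

$$|\mu_{(j)}(A)-S(A)|=O(\eta)\quad\text{whenever}\quad\min\{\mu_{(j)}(A),S(A)\}\le\epsilon.\tag{3}$$

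*Step 2: reference hypotheses.* Write $h^*=h^*_{(j)}$. Let $\bar h_j\in\mathcal N_j$ have the same pattern as $h^*$ on $S_j$, and put $\bar h_0=h_0$. By (2) and (3),

$$S_j(D(\bar h_j,h^*))=S_j(D(h^*,h^*))=O(\eta).$$

Applying (3) and (2) again gives $e_{(j)}(\bar h_j)=O(\eta)$. The same bound for the previous block gives $e_{(j)}(\bar h_{j-1})=O(\eta)$. Therefore $S_j(D(\bar h_{j-1},\bar h_j))=O(\eta)\le\lambda\eta$. Thus $\bar h_{j-1}\in\mathcal C_{j-1}$ implies $\bar h_j\in\mathcal W_j$.

*Step 3: unqueried points.* Let $L=\lceil\log_2m\rceil$. If the level ever reaches $L$, then $E_i\le4bL+1$ at that moment, and each later step adds at most $1/m$. So in all cases $E_m\le4bL+2$, and

$$\Sigma:=\sum_{i\text{ unqueried}}p_i\le m\theta_j+4bL+2.$$

The total weight starts at most at $e^\lambda$, and each unqueried point multiplies it by $1+\beta p_i$. If $D(h,g)$ contains $N$ unqueried points, then $(1+\beta)^N\le e^{\lambda+\beta\Sigma}$. We have $\ln(1+\beta)\ge\beta/(1+\beta)$, $\lambda/\beta\le b$ and $\beta m\theta_j\le b$. Hence

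$$N\le(1+\beta)(\Sigma+\lambda/\beta)\le m\theta_j+O(\lambda b).\tag{4}$$

For the passive variant, $N=0$.

*Step 4: queried points.* Let $\psi_i$ be the regression function in the round of $x_i$, and let $\xi_i=\max\{0,c-\bar h_j(x_i)\psi_i(x_i)\}$. Given the history before $S_j'$, these variables are independent, lie in $[0,2]$, and have mean $O(\eta)$. By Chernoff's bound, $\sum_i\xi_i=O(b)$ except with probability $e^{-b}$.

Now also condition on $S_j'$. This fixes the queried set, and the labels remain independent. Let $N_g$ count the queried points where $g\ne\bar h_j$. Each such point contributes to $Z(\bar h_j)-Z(g)$ a variable in $[-2,2]$ with mean at least $c-2\xi_i/c$:

- If $\bar h_j(x_i)\ne0$, the mean is once or twice $\bar h_j(x_i)\psi_i(x_i)$, which is at least $c-\xi_i$.
- If $\bar h_j(x_i)=0$, the mean is at least $-1$, and $\xi_i=c$.

Apply Hoeffding's inequality and a union bound over $\mathcal N_j$. Except with probability $e^{-\lambda/2}$, all $g\in\mathcal N_j$ satisfy

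$$Z(\bar h_j)-Z(g)\ge cN_g-O(b)-\sqrt{8\lambda N_g}\ge cN_g/2-O(b).$$

So if $\bar h_j\in\mathcal W_j$, then $\bar h_j\in\mathcal C_j$, and every $g\in\mathcal C_j$ has $N_g=O(\lambda b)$.

*Step 5: conclusion.* The failure probabilities over all blocks add up to at most $T^{-2}$. Outside these failures, induction gives $\bar h_j\in\mathcal C_j$ for all $j$.

For $h,g\in\mathcal C_j$, we have $D(h,g)\subseteq\{h\ne\bar h_j\}\cup\{g\ne\bar h_j\}\cup D(\bar h_j,\bar h_j)$. By Step 4, (2) and (3), this set contains $O(\lambda b)$ queried points. Adding (4) gives $S_j'(D(h,g))\le\theta_j+O(\lambda\eta)$. By (3),

$$\mu_{(j)}(D(h,g))\le r_j\qquad\text{for all }h,g\in\mathcal C_j.\tag{5}$$

This also holds for $j=0$, by (2). Finally, a round $t$ in block $j$ has $d_{\rm TV}(P_t,P_{(j-1)})\le2\eta$. Comparing $\hat h_t$ with $\bar h_{j-1}$ in (2) gives $\mathrm{exc}_t(\hat h_t)\le r_{j-1}+O(\eta)\le\epsilon$. ∎

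### B.2 Queries in a Block

**Proof of Lemma 2.** Mark an instance $x_i\sim\mu_t$ as *old* with probability $(d\nu/d\mu_t)(x_i)$, and as *new* otherwise. The number $N$ of new points has mean at most $\rho m$.

The weights are fixed before $x_i$ arrives. So $X_i=p_i1[x_i\text{ old}]\in[0,1]$ has conditional mean at most $\theta_j$. For $s=\beta/2$, the conditional mean of $e^{sX_i}$ is at most $e^{(s+s^2)\theta_j}$. Hence, for an interval $I$ of indices, the inequality

$$\sum_{i\in I}X_i\le|I|\theta_j+b\tag{6}$$

fails with probability at most $e^{s^2m\theta_j-sb}\le e^{-\lambda/4}$. It holds for all intervals except with probability $T^{-4}$.

Assume this event, and let $u=u_m$. If $u=0$, nothing is queried. Otherwise, let $i_1\ge0$ and $i_2$ be the first indices with levels $u-1$ and $u$. Since $E_i$ rises by at most 1 per step, $E_{i_2}-E_{i_1}\ge4b-1$. Every unqueried point in $(i_1,i_2]$ has $p_i\le2^{1-u}$. By (6),

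$$4b-1\le b+N2^{1-u},\qquad\text{so}\qquad 2^{-u}\ge b/N.$$

Every queried point therefore has $p_i>b/N$. By (6), at most $(m\theta_j+b)N/b\le(\lambda^3/2+1)N$ old points are queried. Including the new points, there are at most $\lambda^3N$ queries. Taking expectations finishes the proof. ∎

### B.3 Rigidity and Localization

Put $\kappa=(4k)^{-k}$. Every member of a $\sigma$-path vanishes on a set of measure at most $\sigma$.

**Lemma 5 (One Leg).** Let $g_0,\dots,g_s$ be a $\sigma$-path. Suppose that $g_0=h^\circ\ne0$ and $g_s=-h^\circ$ on a set $A$ with $\kappa\nu(A)\ge\sigma$. Then there are disjoint cells $A_1,\dots,A_k\subseteq A$, each of measure at least $\kappa\nu(A)$, and members $h_1,\dots,h_k$ of the path, such that $h_u=-h^\circ$ on $A_1,\dots,A_u$ and $h_u=h^\circ$ on the other cells.

*Proof.* Let $F_t=A\cap\{g_t=-h^\circ\}$ and $G_t=A\cap\{g_t\ne h^\circ\}$. Then $G_t\subseteq F_{t-1}\cup D(g_{t-1},g_t)$.

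Set $B_0=A$ and $t_0=s$. For $i=1,\dots,k$, let $t_i$ be the first $t$ with $\nu(F_t\cap B_{i-1})\ge\nu(B_{i-1})/(4k)$, and let $B_i=F_{t_i}\cap B_{i-1}$. Since $F_0=\emptyset$ and $B_{i-1}\subseteq F_{t_{i-1}}$, we have $1\le t_i\le t_{i-1}$. Also $\nu(B_{i-1})/(4k)\ge\kappa\nu(A)\ge\sigma$.

For $l\ge i$, the minimality of $t_i$ gives

$$\nu(G_{t_l}\cap B_{i-1})\le\frac{\nu(B_{i-1})}{4k}+\sigma\le\frac{\nu(B_{i-1})}{2k}.$$

So $B_i'=B_{i-1}\setminus\bigcup_{l=i}^kG_{t_l}$ has measure at least $\nu(B_{i-1})/2\ge\kappa\nu(A)$. On $B_i'$, the hypothesis $g_{t_l}$ equals $-h^\circ$ if $l<i$, and equals $h^\circ$ if $l\ge i$. In particular, these sets are disjoint. Take $A_u=B'_{k+1-u}$ and $h_u=g_{t_{k-u}}$. ∎

**Proof of Lemma 3.** Take $h^\circ=g_0$ and $A=\{g_0g_s=-1\}$. If $\kappa\nu(A)\ge\sigma$, then one point from each cell of Lemma 5 gives a $(1,k)$-spider. Hence the displacement is at most $\nu(A)+2\sigma\le(1/\kappa+2)\sigma$. ∎

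**Proof of Lemma 4.**

*One scale.* Suppose that $R\ge\omega\ge6\sigma/\kappa$, and that every member $g$ of every path has $\nu(D(g,h^\circ))\le R$. We construct a suitable $U$ with $\nu(U)\le C'R^2/\omega$, where $C'=12k^3/\kappa$.

Start with $U=\emptyset$, and repeat the following while some path has $\nu(D(g_0,g_s)\setminus U)>\omega$.

Remove from $D(g_0,g_s)\setminus U$ the zeros of $g_0$, $g_s$ and $h^\circ$, which have measure at most $3\sigma\le\omega/2$. At each remaining point, one endpoint of the path equals $h^\circ$ and the other equals $-h^\circ$. After reversing the path if necessary, Lemma 5 applies to a set $A$ disjoint from $U$ with $\nu(A)\ge\omega/4$. It yields $k$ cells of measure at least $\kappa\omega/4$, and hypotheses $h_1,\dots,h_k$. In iteration $i$, call these *leg $i$*, and add

$$U_i=\bigcup_u D(h_u,h^\circ)$$

to $U$. The set $U_i$ contains the new cells and has measure at most $kR$.

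Suppose that $N$ iterations have been made. All $Nk$ cells are disjoint. Draw one point from each cell according to $\nu$ conditioned on that cell. The points of a leg avoid the sets $U_i$ of all earlier legs.

Join legs $i<i'$ by an edge if a point of leg $i$ lies in $U_{i'}$. By disjointness of the cells, the expected number of drawn points in $U_{i'}$ is at most $q=4kR/(\kappa\omega)$. So some draw has at most $Nq$ edges. By Turán's theorem, its graph has an independent set of size at least $N/(2q+1)$.

The hypotheses of leg $i$ equal $h^\circ$ outside $U_i$. Thus $k$ independent legs would form a $(k,k)$-spider. It follows that $N<k(2q+1)\le3kq$. The process stops with $\nu(U)\le3k^2qR=C'R^2/\omega$.

*All scales.* Add to the family all prefixes with at least one step. Every displacement is at most $z\sigma$, so we may assume $z\sigma>\omega$. Let $L$ be minimal with $2^L\omega\ge z\sigma$.

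Proceed through $l=L-1,\dots,0$, and suppose that all displacements outside the current $U$ are at most $2^{l+1}\omega$. Restrict $\nu$ to the complement of $U$. The one-scale construction then applies with $R=r+2^{l+1}\omega$ and tolerance $2^l\omega$. It halves the bound on displacements, and adds to $U$ a set of measure at most

$$C'\Big(\frac{2r^2}{2^l\omega}+8\cdot2^l\omega\Big).$$

The sum over $l$ is at most $C'(4r^2/\omega+16z\sigma)$. Take $C_k=16C'$. ∎

### B.4 Label Complexity Bound

**Proof of Theorem 1.** Part 3 follows from $Jm\le8\lambda^4\Delta T/\eta^2$.

For the other parts, fix $j$ and write $a=a(j)$. Let $I_j$ be the set of rounds in blocks $\max\{a,1\},\dots,j$. Let $\nu_j$ be the measure whose density is the pointwise minimum of the densities $\pi_t$ of $\mu_t$, for $t\in I_j$, with respect to a common dominating measure. The first of these densities exceeds the minimum by at most $\sum_t(\pi_t-\pi_{t+1})_+$. Hence

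$$1-\nu_j(\mathcal X)\le\rho_j:=\sum_{t,\,t+1\in I_j}d_{\rm TV}(\mu_t,\mu_{t+1}).$$

The intervals $[a(j),j]$ of a given length are disjoint, and their lengths are powers of two. So each block belongs to at most $\lambda$ of them. Therefore

$$\sum_j\rho_j\le\lambda V_X,\qquad \sum_j(j-a(j))\le\lambda J.\tag{7}$$

Condition on a history before $S_j'$ in which none of the failures of Section B.1 has occurred. Every $g\in\mathcal W_j$ descends, through self-adaptation steps, from members of $\mathcal C_a,\dots,\mathcal C_{j-1}$. By (3), these ancestors and $g$ form a $\sigma$-path for $\nu_j$, with $\sigma=2\lambda\eta$ and $z=j-a$ steps. By (5), the starting points of any two such paths have $\nu_j(D(\cdot,\cdot))\le r_a$.

*Part 1.* For $g,g'\in\mathcal W_j$, rigidity gives $\nu_j(D(g,g'))\le r_a+2K\sigma\le\theta_j$. Apply Lemma 2 with $\nu_j$, and sum using (7). The main term is $\lambda^4mV_X\le2\lambda^{11}V_X/\epsilon$. All failure events contribute at most $J(T^{-3}+mT^{-2})\le2/T$.

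*Part 2.* Apply Lemma 4 with $h^\circ=\bar h_a$, $r=r_a$ and $\omega=\lambda^2\eta/2$. This is allowed because $\nu_j(\bar h_a=0)=O(\eta)\le\sigma$ and $\lambda\ge4C_k$. Let $\nu$ be $\nu_j$ restricted to the complement of the resulting set $U$. Then $\nu(D(g,g'))\le r_a+2\omega=\theta_j$ for all $g,g'\in\mathcal W_j$, and

$$1-\nu(\mathcal X)\le(z+1)\eta+C_k(2z\lambda\eta+2\lambda^4\eta)=O_k(\lambda^4z\eta).$$

Lemma 2 gives $O_k(\lambda^{11}z)$ expected queries in the block. By (7), the total is $O_k(\lambda^{12}J)=O_k(\lambda^{15}\Delta T/\epsilon)$. ∎

### B.5 Lower Bound

**Proof of Theorem 2.** Let $\delta=16\epsilon$ and $k=\lceil\delta/\Delta\rceil\le2\delta/\Delta$. For $W\in\{V,\Delta T\}$, form $M=\lfloor W/(8\delta)\rfloor\ge1$ consecutive slots of length $n'=\lfloor T/M\rfloor\ge4k$.

Round $l=0,\dots,n'-1$ of a slot has *height* $\min\{l,k,n'-l\}$. Leftover rounds have height 0. Each slot has the same number $H\ge n'/2\ge T/(4M)$ of rounds of height $k$.

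In each slot, the stream follows one of the scenarios $0,\dots,s$ of the following constructions.

*Construction A ($s=1$).* Choose $h,g\in\mathcal H$ and points $x,x'$ with $h(x)g(x)=-1$ and $h(x')g(x')=1$. At height $u$, put mass $u\delta/k$ on $x$ and the rest on $x'$. Scenario 0 labels by $h$, and scenario 1 labels by $g$. Put $L_1=\{x\}$.

*Construction B.* Take an $(s,k+1)$-spider with $s\delta\le1$. Put mass $\delta/k$ on each $x_{i,u}$ with $u\le k$, and the rest on $x_{1,k+1}$. Scenario 0 labels by $h^\circ$. Scenario $i$ labels by $h_{i,u}$ at height $u$, where $h_{i,0}=h^\circ$. Put $L_i=\{x_{i,1},\dots,x_{i,k}\}$.

These streams are separable and move by at most $\delta/k\le\Delta$ per round. A slot contributes at most $2\delta$ to the total variation, and scenario 0 of B contributes nothing.

Call a query in $L_i$ a *hit* on $L_i$. Consider two streams that differ only in using scenario 0 or scenario $i$ in one slot. Run the learner on both, with the same instances and the same randomness. Then:

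$(*)$ Unless the scenario-0 run hits $L_i$ in that slot, both runs output the same classifiers. In that case their two errors sum to at least $\delta$ in each of the slot's rounds of height $k$.

*(a)* A tracker fails with probability at most $0.1$ on each stream, and $\delta>2\epsilon$. By $(*)$, on the stream that always uses scenario 0, it hits each $L_i$ in each slot with probability at least $0.8$. Its cost is therefore at least $0.8sM$.

This argument uses only streams with at most one nonzero scenario. They are admissible for A with $W=V$, and for B with $W=\Delta T$. The three active bounds follow from A, from B with $s=1$, and from B with $s=\lfloor1/\delta\rfloor$.

For a passive tracker, use A with $W=\Delta T$, but keep all slots except one at height 0. A query is a hit with probability at most $\delta$, so that slot must contain at least $0.8/\delta$ query times in expectation. The query times do not depend on the stream, so this holds for every slot. The cost is at least $0.8M/\delta$.

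*(b)* Now $W=V=\Delta T$, and all choices of scenarios are admissible. Independently in each slot, choose scenario 0 with probability $1/2$ and each other scenario with probability $1/(2s)$.

Let $q_e$ be the expected number of hits in slot $e$, given that it uses scenario 0. By $(*)$, the expected error in each of its rounds of height $k$ is at least $(\delta/2)(1-q_e/s)$. Thus

$$\epsilon T\ge\frac{H\delta}{2}\Big(M-\frac1s\sum_eq_e\Big),$$

which gives $\sum_eq_e\ge sM/2$. The expected number of hits is at least $sM/4$. The same three constructions give the active bounds. For a passive learner in A, the expected number of hits is at most $\delta$ times its cost, which gives the passive bound. ∎

**Remark.** The speed limit is needed. If jumps are allowed, we can take $k=1$ in B and replace the spider by a star with one spare point for the remaining mass. Argument (b) with $W=V$ then shows that every class of infinite star number needs $\Omega(V/\epsilon^2)$ labels for average error $\epsilon\in[V/T,1/128]$.

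**Proof of Corollary 1.** Apply Lemma 1 and Theorem 1 with $\epsilon=2\lambda^5\sqrt\Delta+C\lambda^{15}V/B$ for a large constant $C$ if the spider number is finite. Otherwise, and for passive learners, use $\epsilon=3\lambda^5\sqrt{V/B}$. If $\epsilon\ge1$, make no queries.

Conversely, suppose a learner has worst-case average error $\mathcal E\le1/128$. Apply Theorem 2(b) with $\epsilon=\max\{\mathcal E,\Delta\}$. The learner can be simulated by a passive one of cost $T$, so $\epsilon=\Omega(\sqrt\Delta)$. For small $\Delta$ this forces $\epsilon=\mathcal E$. The remaining bounds follow by solving Theorem 2(b) for $\epsilon$. ∎

## C Extension to Margin Halfspaces

**Lemma 6.** In every dimension, $\mathcal H_\gamma$ is $2^{1/\gamma^2+3}$-rigid.

*Proof.* We run the Perceptron argument with the roles of points and hypotheses exchanged. Given a $\sigma$-path, start with $A=\{g_0=1,\ g_s=-1\}$ and the vector $z=0$.

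While $\nu(A)>0$, take the first member $h_v$ of the path that equals $-1$ on at least half of $A$ in measure. Comparing it with its predecessor shows that it equals $+1$ on measure at least $\nu(A)/2-\sigma$ of $A$. Choose $y=\pm1$ with $y\langle z,v\rangle\le0$. Replace $z$ by $z+yv$, and replace $A$ by $A\cap\{h_v=y\}$. The quantity $\nu(A)+2\sigma$ falls by a factor of at most 2.

After $l$ steps, every $x\in A$ satisfies $l\gamma\le\langle z,x\rangle\le\|z\|\le\sqrt l$. So the process stops within $l=\lfloor\gamma^{-2}\rfloor+1$ steps, and initially $\nu(A)\le(2^{l+1}-2)\sigma$. The same bound holds for $\{g_0=-1,\ g_s=1\}$. Adding the zeros of the two endpoints, the displacement is at most $2^{l+2}\sigma$. ∎

**Proof of Theorem 4.** Let $G$ be a normalized Gaussian matrix with $d_0=O(\gamma^{-2}\ln T)$ rows. We use the random projection lemma (see Arriaga and Vempala, 2006). For fixed $v,x$ in the unit ball, with probability at least $1-T^{-4}$,

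$$\|Gv\|\le2,\qquad\|Gx\|\le2,\qquad|\langle Gv,Gx\rangle-\langle v,x\rangle|\le\gamma/2.$$

Put $\phi(x)=Gx/\max\{2,\|Gx\|\}$. By Markov's inequality, with probability at least $1-T^{-2}$ over $G$,

$$P_t\big(y\langle\phi(v_t),\phi(x)\rangle<\gamma/8\big)\le\alpha+1/T\qquad\text{for all }t.$$

On this event, the projected stream satisfies Assumption 2 for $\mathcal H_{\gamma/8}$ in $\mathbb R^{d_0}$, with $c=1$ and noise parameter $2(\alpha+1/T)\le\eta$. Projection does not increase total variation distances. The projected class has $d=O(d_0)$ and is $2^{64/\gamma^2+3}$-rigid.

So Lemma 1 and part 1 of Theorem 1 apply with the stated $\lambda$. The projected Bayes error is at most $\alpha+1/T\le\epsilon$, which gives error at most $2\epsilon$. A failed projection adds at most $1/T$ expected queries. ∎

**Proof of Corollary 2.** Use Theorem 4 with $\epsilon=(V/T)^{1/3}+4\lambda^3\alpha$. The claim is trivial if $\epsilon\ge1$. Following Besbes et al. (2015), restart online gradient descent every $\tau=\lceil(T/V)^{2/3}\rceil$ rounds, and feed it the losses $f(\cdot;x_t,\hat h_t(x_t))$.

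Its regret in an epoch against any fixed point is $O(\sqrt\tau)$ (Zinkevich, 2003). Replacing the pseudolabels by the true labels costs $O(\epsilon T)$ in expectation. Since $w_t$ is independent of $(x_t,y_t)$, we have $\mathbb E f(w_t;x_t,y_t)=\mathbb E\, l_t(w_t)$.

In each epoch, compare with the minimizer of its first expected loss. In every round of the epoch, this point is suboptimal by at most a constant times the epoch's total variation. The total regret is $O(T/\sqrt\tau+\tau V+\epsilon T)$, as claimed. ∎

**The dependence on the margin.** Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{i,I}$, where $i\le s$ and $I$ ranges over the dyadic subintervals of $\{1,\dots,2^L\}$. Let $\mathcal I_u$ partition $\{1,\dots,u\}$ into at most $L+1$ dyadic intervals. Define

$$x_{i,u}=\frac{\mathbf e_0+(L+1)^{-1/2}\sum_{I\ni u}\mathbf e_{i,I}}{\sqrt2},\qquad v_{i,u}=\frac{\mathbf e_0-2\sqrt{L+1}\sum_{I\in\mathcal I_u}\mathbf e_{i,I}}{2L+3}.$$

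All these vectors lie in the unit ball. The inner product $\langle v_{i,u},x_{i',u'}\rangle$ has absolute value $1/(\sqrt2(2L+3))$, and it is negative exactly when $i=i'$ and $u'\le u$. With center $h_{\mathbf e_0}$, they form an $(s,2^L)$-spider at this margin.

Taking $L=0$ shows that the star number of $\mathcal H_{1/5}$ is unbounded as the dimension grows. Taking $2^L>T$ shows that Construction B is available at some margin $\gamma=\Theta(1/\ln T)$. With $\Delta=1/T$ and constant $\epsilon$, it forces $\Omega(1)$ expected queries on a stationary stream. The conclusion of Theorem 4 allows only $3/T$ queries there, so its speed condition must fail. Hence any $\lambda$ valid in Theorem 4 is at least $T^{\Omega(1)}=e^{\Omega(1/\gamma)}$ at this margin.
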